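# Recoverable Robust Knapsacks: Nested Γ-Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** In the recoverable robust knapsack problem with Γ-scenarios, at most Γ item weights rise to their peak values, and up to $k$ items may be removed afterwards. The worst-case scenarios for different values of Γ are known not to be nested. We determine how well a single ordering of the items can replace all of them. For every packed set and every $k\ge1$, we construct an ordering whose first $\Gamma+\min\{\Gamma-1,k\}$ items cause at least as much load after recovery as any Γ items, for all Γ at once. Both the resulting factor $2-\frac1{k+1}$ and the additive term $k$ are best possible. For each $0<\varepsilon\le1$, there is an ordering whose first $\Gamma+\lceil\varepsilon\Gamma\rceil$ items attain an $\varepsilon$-fraction of the worst-case increase in load, and this is optimal as $k\to\infty$. If only Γ items may be used, the worst-case loss factor is exactly $k+1$ for deterministic orderings and $\frac12\log_2k+O(1)$ for random ones.

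## 1 Introduction

The users assigned to an antenna of a wireless network have an average and a peak bitrate, and only a few of them peak together. Büsing, Koster, and Kutschka [6] model this situation as a recoverable robust knapsack problem (rrKP). An assignment is feasible if, whenever at most Γ users exceed their average, the capacity can be restored by refusing at most $k$ users.

Suppose that we want to test an assignment. We switch the users to their peak rates one after the other and record when $k$ refusals no longer suffice. If the effective capacity is unknown, the order must be chosen without knowing how many peaks will be needed. It should therefore be close to the worst case for every Γ.

Without recovery, sorting by deviation achieves this. With recovery, the peak of a heavy user may have no effect until so many other heavy users peak that they cannot all be refused. Indeed, Example 1 of [6] shows that a worst case for Γ need not extend to a worst case for $\Gamma+1$.

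In this paper, we ask *how far from nested the worst cases are*. It turns out that they can be pairwise disjoint, even for $k=1$. Nevertheless, a suitable order overloads the antenna after fewer than twice the minimum number of peaks, for every capacity that can be exceeded at all.

Section 2 states the problem and reviews earlier work. In Section 3, we construct the ordering and show that its guarantees are optimal. Section 4 treats the case in which no additional deviations are allowed. Section 5 contains concluding remarks.

## 2 Nested Maximum Weight Sets

Γ-scenarios are due to Bertsimas and Sim [3, 4]. For the rrKP, a worst scenario is a solution of the *maximum weight set problem*. In [6], this problem is solved for each given Γ by truncating the weights at a threshold. The same idea underlies the formulations in [5] and their recent extension to general 0-1 problems by Beck, Büsing, and Ljubić [1]. Related adversarial problems for robust selection are studied by Chassein et al. [7]. All of these works treat one budget at a time. To our knowledge, nested families of scenarios for the rrKP have not been considered beyond the example in [6].

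Solutions that serve all cardinalities at once are the subject of incremental optimization, see Hassin and Rubinstein [10] and Lin et al. [12]. Bernstein et al. [2] obtain a constant factor in value for a class of subadditive objectives. Our objective is not subadditive, and we will see that no factor independent of $k$ exists. The general tool that does apply is doubling. Listing optimal sets of sizes $1,2,4,\dots$ matches the optimum for Γ within the first $4\Gamma$ items. For the underlying online bidding problem, the factor 4 is optimal, see Chrobak et al. [8]. We show that the structure of the recovery action reduces it to $2-\frac1{k+1}$.

**Definition 1 (Load).** Let $k\ge1$, and let $X$ be a set of $n>k$ items with nominal weights $\underline w_i\ge0$, deviations $\hat w_i\ge0$, and peaks $\overline w_i=\underline w_i+\hat w_i$. In scenario $S\subseteq X$, the items of $S$ are at their peak and all others are nominal. The *load* $L(S)$ is the total weight that remains after the $k$ heaviest items are removed. We put
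$$L_0=L(\emptyset),\qquad W(\Gamma)=\max\{L(S): S\subseteq X,\ |S|\le\Gamma\}.$$
For an ordering of $X$, the set of its first $m$ items is denoted by $S_m$, with $S_m=X$ for $m\ge n$.

The load is monotone in the weights, so intermediate weights can be ignored. In the notation of [6], $L(S)=\underline w(X)+\mathrm{weight}(S,X)$. Hence the maximizers in $W(\Gamma)$ are the maximum weight sets, and $X$ is feasible for capacity $c$ if and only if $W(\Gamma)\le c$. An ordering may depend on $X$ and $k$, but not on Γ or $c$.

The following example shows that an ordering cannot be expected to *contain* the maximum weight sets in short prefixes.

*Example 1.* Let $k=1$ and $m\ge2$. For $j=1,\dots,m$, class $j$ consists of $j$ items with nominal weight $(j-1)^2$ and deviation $m^2+2j$. Their peak $m^2+j^2+1$ exceeds all nominal weights. If $1\le|S|\le\Gamma\le m$ and $j$ is the highest class met by $S$, then
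$$L(S)-\underline w(X)\le\Gamma(m^2+2j)-(m^2+j^2+1)=(\Gamma-1)m^2+\Gamma^2-1-(\Gamma-j)^2 .$$
Also, $L_0<\underline w(X)$. Thus class Γ is the unique maximum weight set for budget Γ. These sets are pairwise disjoint, and their union has $m(m+1)/2$ items.

## 3 Orderings with Additional Deviations

We first express the load level by level. For $t\ge0$, let $n_S(t)$ be the number of items whose weight in scenario $S$ exceeds $t$. Item $i$ *covers* the level $t$ if $\underline w_i\le t<\overline w_i$. Then $n_S(t)$ equals $n_\emptyset(t)$ plus the number of items of $S$ that cover $t$. With $x^+=\max\{x,0\}$, we have $L(S)=\int_0^\infty(n_S(t)-k)^+dt$, and so
$$L(S)-L_0=\int_0^\infty e_S(t)\,dt,\qquad e_S(t):=(n_S(t)-k)^+-(n_\emptyset(t)-k)^+\ge0. \tag{1}$$
The levels below $u$ that are covered by $i$ have total length
$$\hat w_i(u):=(\min\{\overline w_i,u\}-\underline w_i)^+ .$$
This is the positive part of the truncated deviation used in [6].

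Number the items so that $\underline w_1\ge\dots\ge\underline w_n$. Put $u_p=\underline w_{k-p}$ for $0\le p<k$, and $u_k=\infty$. For a level $t$, let $j(t)$ be the smallest $j$ with $t<u_j$. Then
$$n_\emptyset(t)\ge k\ \text{ if } j(t)=0,\qquad n_\emptyset(t)=k-j(t)\ \text{ if } j(t)\ge1. \tag{2}$$
For $0\le p\le k$, let $X_p=X\setminus\{1,\dots,k-p\}$. For $0\le s\le n-k$, let $T_p^s$ consist of the $p+s$ items of $X_p$ with the largest peaks, where ties are broken by index. The next lemma shows that these sets are nested and that they use up the recovery action below level $u_p$.

**Lemma 1.** *Let $T=T_p^s$.*

*(a) If $p<k$, then $T\subset T_{p+1}^s$.*

*(b) If an item outside $T$ covers a level $t<u_p$, then $n_T(t)\ge k+s$.*

*(c) For every $Y\subseteq X\setminus T$, we have $L(T\cup Y)\ge L(T)+\sum_{i\in Y}\hat w_i(u_p)$.*

*Proof.* (a) The set $X_{p+1}$ has one item more than $X_p$, so the rank of any peak increases by at most one.

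(b) The covering item has nominal weight below $u_p$ and hence belongs to $X_p$. Therefore all $p+s$ items of $T$ have peaks above $t$. The items $1,\dots,k-p$ are not in $T$ and have nominal weight at least $u_p>t$.

(c) By (b), every item of $Y$ adds one to the integrand in (1) at each level below $u_p$ that it covers. ∎

We record the special case $T^*:=T_k^0$, the set of the $k$ largest peaks. Removing $T^*$ is always possible, and it is optimal if all of $T^*$ deviates. Hence
$$L(S)\le L(T^*)+\hat w(S\setminus T^*),\quad\text{with equality if } S\supseteq T^*. \tag{3}$$
Listing $T^*$ first and the other items by nonincreasing deviation thus gives $L(S_{\Gamma+k})\ge W(\Gamma)$. This is of little use for $\Gamma\ll k$. The following construction interleaves the items of $T^*$ with greedily chosen ones.

**Construction.** Fix $0<\varepsilon\le1$. Let $\eta=0$ if $\varepsilon=1$, and $\eta=1$ otherwise. We build a list in rounds $\Gamma=1,2,\dots$. The listed items are partitioned into a set $T$ and a set $Y$, whose items $y_1,y_2,\dots$ occupy numbered *slots*. Initially, both sets are empty. In round Γ, let $p=\min\{\Gamma-1,k\}$ and do the following.

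1. Replace $T$ by $T_p^\eta$. By Lemma 1(a), this adds at most one item. If that item is unlisted, append it to the list. If it occupies a slot, empty the slot.
2. Open a new slot if necessary, so that there are $\lceil\varepsilon\Gamma\rceil$ slots.
3. Fill each empty slot with an unlisted item that maximizes $\hat w_i(u_p)$, and append this item to the list.

We stop as soon as all items are listed.

**Theorem 1.** *The construction can be carried out in time $O(n\log n)$. For every $\Gamma\ge1$, the resulting ordering satisfies*
$$L(S_{\sigma(\Gamma)})-L_0\ \ge\ \varepsilon\,\bigl(W(\Gamma)-L_0\bigr),\qquad\text{where }\ \sigma(\Gamma)=\lceil\varepsilon\Gamma\rceil+\min\{\Gamma-1,k\}+\eta .$$
*In particular, $\sigma(\Gamma)\le\Gamma+\lceil\varepsilon\Gamma\rceil$. For $\varepsilon=1$, we obtain*
$$L\bigl(S_{\Gamma+\min\{\Gamma-1,k\}}\bigr)\ge W(\Gamma)\qquad\text{for all }\Gamma\ge1 .$$

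The proof uses an exchange argument of the kind known for locally greedy algorithms [9]. The difficulty is that early slots were filled with respect to thresholds that are too low for the current budget.

*Proof.* Fix Γ. The claim is trivial if $\sigma(\Gamma)\ge n$. Otherwise, consider $p$, $T$, and $Y$ at the end of round Γ, so that $S_{\sigma(\Gamma)}=T\cup Y$. Let $v_m$ be the threshold that was used when slot $m$ was last filled. Then
$$v_m\le u_p,\qquad \hat w_z(v_m)\le\hat w_{y_m}(v_m)\quad\text{for all } z\notin T\cup Y. \tag{4}$$
For $0\le j\le k$, a slot $m>\lceil\varepsilon j\rceil$ is opened in round $j+1$ or later. Thus
$$v_m\ge u_j\quad\text{if } m>\lceil\varepsilon j\rceil. \tag{5}$$

Let $S^*$ be a maximum weight set for budget Γ. Put $R=S^*\setminus T$ and $q=|R|$. We assign the items of $R$ fractionally to the most recently opened slots. Represent slot $m$ by the interval $C_m=(m-1,m]$, and write $v(\theta)=v_m$ for $\theta\in C_m$. Partition
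$$J=(\varepsilon(\Gamma-q),\ \varepsilon\Gamma]$$
into sets $J_z$, $z\in R$, each a finite union of intervals of total length $\varepsilon$. We require that
$$J_z\subseteq C_m\quad\text{or}\quad C_m\cap J\subseteq J_z\qquad\text{whenever } z=y_m. \tag{6}$$
To achieve this, first give each such $z$ a part of $C_m\cap J$ of length $\min\{\varepsilon,|C_m\cap J|\}$, and then distribute the rest of $J$ arbitrarily. Define
$$\Psi=\sum_{z\in R}\int_{J_z}\hat w_z(v(\theta))\,d\theta .$$

*Step 1: $\Psi\le\sum_{y\in Y}\hat w_y(u_p)$.* If $z\notin Y$, charge each $\theta\in J_z\cap C_m$ to $y_m$. If $z\in Y$, charge all of $J_z$ to $z$ itself. By (4), the integrand at a point charged to $y$ is at most $\hat w_y(u_p)$. By (6), the set of points charged to $y_m$ is either contained in $C_m$ or equal to $J_{y_m}$. In both cases, its length is at most one.

*Step 2: $\varepsilon(L(S^*)-L_0)\le L(T)-L_0+\Psi$.* We have $\Psi=\int_0^\infty\psi(t)\,dt$, where
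$$\psi(t)=\sum_{z\in R,\ z\text{ covers }t}\bigl|\{\theta\in J_z: v(\theta)>t\}\bigr| .$$
By (1), it suffices to show that, for every level $t$,
$$\varepsilon\,e_{S^*}(t)\le e_T(t)+\psi(t). \tag{7}$$
Let $j=j(t)$, and let $\nu$ be the number of items of $R$ that cover $t$. By (5), $v(\theta)>t$ for all $\theta>\lceil\varepsilon j\rceil$. Hence
$$\psi(t)\ge\varepsilon\nu-\Delta,\qquad \Delta:=\bigl(\lceil\varepsilon j\rceil-\varepsilon(\Gamma-q)\bigr)^+ .$$
Since $S^*\subseteq T\cup R$, we also have $e_{S^*}(t)\le e_T(t)+\nu$. This proves (7) if $\nu=0$ or $\Delta=0$.

Now assume that $\nu$, $\Delta$, and $e_{S^*}(t)$ are all positive. Then $j\ge1$, and (2) gives $n_\emptyset(t)=k-j$. At most $\Gamma-q$ items of $S^*$ lie in $T$, so
$$0<e_{S^*}(t)\le \nu+(\Gamma-q)-j. \tag{8}$$
As $\nu\le q$, this forces $j\le\Gamma-1$. Therefore $j\le p$ and $t<u_p$. Some item of $R$ covers $t$, so Lemma 1(b) yields $e_T(t)\ge\eta$. Multiplying (8) by $\varepsilon$, we obtain
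$$\varepsilon\,e_{S^*}(t)\le\varepsilon\nu-\Delta+\bigl(\lceil\varepsilon j\rceil-\varepsilon j\bigr)\le\psi(t)+\eta\le\psi(t)+e_T(t).$$
This proves (7). Steps 1 and 2 and Lemma 1(c) together give the asserted inequality.

For the running time, keep the peaks of $X_p\setminus T$ in a heap. Keep the unlisted items with $\overline w_i\le u_p$ in a heap ordered by deviation, and the other unlisted items in a heap ordered by nominal weight. One of these two heaps has a maximizer of $\hat w_i(u_p)$ on top. Since $u_p$ is nondecreasing, each item moves between them at most once. After round $k+1$, the remaining items are simply appended by nonincreasing deviation. ∎

For the load test of Section 1, take $\varepsilon=1$. If $\Gamma\ge1$ deviations can push the load above $c$, then so do the first $\Gamma+\min\{\Gamma-1,k\}$ items. This number is at most $\Gamma+k$ and at most $(2-\frac1{k+1})\Gamma$.

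The next example shows that these bounds cannot be improved. It is a variant of Example 1 in [6], and its analysis follows that of the ski rental problem [11].

*Example 2.* Let $M>k+1$. Take $k+1$ *heavy* items with nominal weight 1 and peak $M$, and $k$ *light* items with nominal weight 0 and peak 1. If $S$ contains $x$ light items, then $L(S)=M+x$ if $S$ contains all heavy items, and $L(S)=1+x$ otherwise. Hence $W(\Gamma)=\Gamma+1$ for $\Gamma\le k$, and $W(k+1)=M$.

**Theorem 2.** *(a) For every ordering of Example 2, there is a budget $1\le\Gamma\le k+1$ with $L(S_{\Gamma+k-1})<W(\Gamma)$. Thus neither the additive term $k$ nor the factor $2-\frac1{k+1}$ can be reduced.*

*(b) Let $0<\varepsilon,\varphi\le1$, $C\ge0$, and $k\ge C+2$. Suppose that every instance with this $k$ has an ordering with $L(S_{\lfloor(1+\varepsilon)\Gamma+C\rfloor})\ge\varphi W(\Gamma)$ for all $\Gamma\ge1$. Then $\varphi\le\varepsilon+(C+2)/k$.*

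*Proof.* Given an ordering of Example 2, let $x$ be the number of light items that precede the last heavy item. That item has position $k+1+x$, and every shorter prefix has load at most $1+x$.

(a) Take $\Gamma=x+1$.

(b) Choose $M>(k+1)/\varphi$. The prefix for budget $k+1$ must then contain all heavy items, so $x\le\varepsilon(k+1)+C$. Put $\Gamma=\lfloor(k+x-C)/(1+\varepsilon)\rfloor$. Then $1\le\Gamma\le k$, and the prefix for this budget has at most $k+x$ items. Therefore
$$\varphi\le\frac{1+x}{\Gamma+1}\le\frac{(1+\varepsilon)(1+x)}{k+x-C}\le\frac{\varepsilon(k+1)+C+1}{k}\le\varepsilon+\frac{C+2}{k}.$$
The third inequality holds because the preceding fraction increases with $x$. ∎

The guarantee of Theorem 1 implies $L(S_{\sigma(\Gamma)})\ge\varepsilon W(\Gamma)$. By part (b), the fraction $\varepsilon$ is optimal as $k\to\infty$, even for this weaker statement and even if a constant number of further items is allowed.

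## 4 Orderings without Additional Deviations

We now compare $S_\Gamma$ itself with the worst case. An ordering has *loss factor* $\rho$ if $\rho\,L(S_\Gamma)\ge W(\Gamma)$ for all $\Gamma\ge1$. For a random ordering, $L(S_\Gamma)$ is replaced by its expectation.

**Theorem 3.** *Every instance has an ordering with loss factor $k+1$. For every $k\ge1$, there is an instance in which no ordering has a smaller loss factor.*

*Proof.* Take Example 2 with $M=(k+1)^2$. If the first $k+1$ items are all heavy, then $L(S_k)=1$, whereas $W(k)=k+1$. Otherwise $L(S_{k+1})\le k+1$, whereas $W(k+1)=(k+1)^2$. This proves the lower bound.

For the upper bound, let $\beta$ be the $(k+1)$-st largest peak. For $1\le\Gamma\le k+1$, put
$$\lambda=\max_i\hat w_i(u_0),\qquad h_\Gamma=(\min\{\beta,u_{\Gamma-1}\}-u_0)^+,\qquad h=h_{k+1}.$$
Let $|S|\le\Gamma\le k+1$. The levels below $u_0$ contribute at most $\Gamma\lambda$ to (1). By (2), $e_S(t)\le\Gamma-1$ for $t\ge u_0$, and $e_S(t)=0$ for $t\ge\min\{\beta,u_{\Gamma-1}\}$. Hence
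$$W(\Gamma)\le L_0+\Gamma\lambda+(\Gamma-1)h_\Gamma. \tag{9}$$
We choose the first $k+1$ items so that the loss factor is $k+1$ for all $\Gamma\le k+1$, and so that their set $B$ satisfies
$$B\supseteq T^*,\qquad L(B)\ge\hat w_i\quad\text{for all } i\notin T^*. \tag{10}$$

*Case $h\le L_0$.* Start with an item $y$ that attains $\lambda$. Continue with $T^*\setminus\{y\}$, and add an arbitrary further item if $y\in T^*$. Every nonempty prefix has load at least $L_0+\lambda$. For $\Gamma\le k+1$, (9) gives $W(\Gamma)\le(k+1)(L_0+\lambda)$. Moreover, every $i\notin T^*$ satisfies $\hat w_i\le\lambda+h\le L(B)$.

*Case $h>L_0$.* Let $S_\Gamma=T^1_{\Gamma-1}$ for $\Gamma\le k+1$, which is possible by Lemma 1(a). The peaks in this set are at least $\beta$. Together with the items $1,\dots,k+1-\Gamma$, we obtain $k+1$ items of weight at least $\min\{\beta,u_{\Gamma-1}\}=u_0+h_\Gamma$. Thus
$$L(S_\Gamma)\ge\max\{L_0,\ u_0+h_\Gamma\}.$$
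Note that $\lambda\le u_0$. For $\Gamma\le k$, (9) gives $W(\Gamma)\le(\Gamma+1)L(S_\Gamma)$. For $\Gamma=k+1$, it gives $W(\Gamma)\le(k+1)(u_0+h)\le(k+1)L(S_\Gamma)$, since $L_0<h$. Finally, $L(B)\ge\beta$ implies (10).

In both cases, append the remaining items by nonincreasing deviation. Let $k+2\le\Gamma\le n$, and let $d$ be the deviation of the item in position Γ. The $\Gamma-k-1$ items of $S_\Gamma\setminus B$ have deviation at least $d$, and all later items have deviation at most $d$. By (3), $W(\Gamma)\le L(S_\Gamma)+(k+1)d$. By (3) and (10), $L(S_\Gamma)\ge L(B)+d\ge2d$. Hence
$$W(\Gamma)\le\tfrac{k+3}{2}L(S_\Gamma)\le(k+1)L(S_\Gamma).\qquad∎$$

Randomization reduces the loss from linear to logarithmic, and the leading constant can be determined.

**Theorem 4.** *Every instance has a random ordering with loss factor $\frac12\log_2k+5$. For every $k\ge1$ and every $\rho<\frac12\lfloor\log_2(k+1)\rfloor$, there is an instance in which no random ordering has loss factor $\rho$.*

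*Proof. Upper bound.* Let $r=\lceil\log_2k\rceil+1$. We may assume $n\ge k+2^r$. Indeed, items with peak zero can be added now and deleted from the orderings afterwards. We use the following weighted orderings.

- For $s=1,2,4,\dots,2^r$, the ordering $O_s$ lists $T_0^s$ by nonincreasing peak, then runs through $T_1^s,\dots,T_k^s$, and ends arbitrarily. It has weight $\frac12$, except that $O_1$ has weight 1.
- The ordering $O'$ sorts the items by nonincreasing $\hat w_i(u_0)$. It has weight 1.
- The ordering $O''$ lists $T^*$ first and the other items by nonincreasing deviation. It has weight 2.

The total weight is $r/2+4\le\frac12\log_2k+5$, and we draw an ordering with probability proportional to its weight. It suffices to show that, for each Γ, the weighted sum of the values $L(S_\Gamma)-L_0$ is at least $W(\Gamma)-L_0$.

For $\Gamma>2k$, this follows from (3) using $O''$ alone. So let $\Gamma\le2k$, and let $S^*$ be a maximum weight set. The levels below $u_0$ contribute $\sum_{i\in S^*}\hat w_i(u_0)$ to (1), and $O'$ attains at least this amount.

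Consider a level $t\ge u_0$ with $N:=e_{S^*}(t)\ge1$, and let $j=j(t)\ge1$. By (2), $N\le\Gamma-j<2^r$. Also, at least $k+N$ items have peaks above $t$. We claim that the prefix $S=S_\Gamma$ of $O_s$ satisfies
$$e_S(t)\ge\min\{s,\ 2N-s\}. \tag{11}$$
Put $p=\min\{k,(\Gamma-s)^+\}$. Then $S$ contains the $\min\{\Gamma,p+s\}$ largest peaks of $X_p$, and at least $p+N$ items of $X_p$ have peaks above $t$. Outside $X_p$, there are $k-\max\{p,j\}$ items with nominal weight above $t$. Hence
$$e_S(t)\ge\min\{\Gamma,\ p+s,\ p+N\}-\max\{p,j\}.$$
If $p\ge j$, then $\Gamma\ge p+s$, and the right-hand side equals $\min\{s,N\}$. If $p<j$, then $p\ge\Gamma-s$, and the right-hand side is at least $\min\{N,2N-s\}$ because $\Gamma-j\ge N$. Since $N\ge\min\{s,2N-s\}$, both cases give (11).

Let $s_0$ be the power of two with $s_0\le N<2s_0$. By (11), the weighted sum of $e_S(t)$ over $O_1,\dots,O_{2s_0}$ is at least
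$$\tfrac12\bigl(1+(1+2+\dots+s_0)+(2N-2s_0)\bigr)=N .$$
Integrating over $t$ proves the upper bound.

*Lower bound.* Now let $r=\lfloor\log_2(k+1)\rfloor$, and let $M$ be a large integer. For $\ell=1,\dots,r$, put $s_\ell=2^{r-\ell}$ and $\Gamma_\ell=s_1+\dots+s_\ell\le k$, and let $\Gamma_0=0$. The instance has two kinds of items.

- There are $k$ heavy items with peak $M^r$. For each $\ell$, a group of $s_\ell$ of them has nominal weight $M^\ell$. The remaining ones have nominal weight $M^r$.
- There are $s_1$ light items with nominal weight 0 and peaks in $\{M,\dots,M^r\}$. For each $\ell$, exactly $s_\ell$ of them have peak at least $M^\ell$.

Let these $s_\ell$ light items deviate, together with the $\Gamma_{\ell-1}$ heavy items of nominal weight below $M^\ell$. This shows $W(\Gamma_\ell)\ge s_\ell M^\ell$.

Fix an ordering, and let $x_\ell$ be the number of light items in $S=S_{\Gamma_\ell}$. For $t\ge M^\ell$, we have $n_S(t)\le k$. For $t<M^{\ell-1}$, we have $n_S(t)-k\le s_1\le k$. For the levels in between, $n_S(t)-k$ is at most $x_\ell$, and it is also at most
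$$-\Gamma_{\ell-1}+(\Gamma_\ell-x_\ell)+s_\ell=2s_\ell-x_\ell .$$
Therefore
$$\frac{L(S_{\Gamma_\ell})}{W(\Gamma_\ell)}\le\tau_\ell(x_\ell)+\frac kM,\qquad\tau_\ell(x):=\frac{(\min\{x,\,2s_\ell-x\})^+}{s_\ell}.$$

The sequence $x_\ell$ is nondecreasing and the sequence $s_\ell$ is decreasing. So the closed intervals with endpoints $x_\ell$ and $s_\ell$ intersect pairwise, and hence they have a common point $x$. As $\tau_\ell$ is unimodal with its maximum at $s_\ell$, we get $\tau_\ell(x_\ell)\le\tau_\ell(x)$ for all $\ell$.

We claim that $\sum_\ell\tau_\ell(x)\le2$. This is clear for $x=0$. Otherwise, choose $a\in\mathbb Z$ with $2^a\le x<2^{a+1}$. The terms with $s_\ell>2^a$ sum to at most $x/2^a$. A term with $s_\ell=2^a$ equals $2-x/2^a$, and all other terms vanish.

Thus $\sum_\ell\tau_\ell(x_\ell)\le2$ for every ordering. By averaging, every random ordering has an index $\ell$ with
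$$\mathbb E\,L(S_{\Gamma_\ell})\le\Bigl(\frac2r+\frac kM\Bigr)W(\Gamma_\ell).$$
Letting $M\to\infty$ completes the proof. ∎

## 5 Concluding Remarks

We have shown that one chain of scenarios can replace the maximum weight sets of all budgets, although these sets may be pairwise disjoint. The price is a factor of exactly $2-\frac1{k+1}$ in the number of deviations. Alternatively, it is a factor of exactly $k+1$ in the load, which drops to $\frac12\log_2k+O(1)$ with randomization.

The improvement over doubling is specific to a single knapsack. Consider the total load of antennas $1,\dots,m$ under a common budget. Let antenna $j$ have $j$ users with nominal weight 0 and peak $2^j$, and let it refuse up to $j-1$ of them. For $\Gamma\le m$, a prefix can match the worst case only if it contains all users of some antenna $j\ge\Gamma$. The order in which the antennas are completed is therefore a sequence of bids in the sense of [8]. There it is shown that, for every $\alpha<4$ and all sufficiently large $m$, every bid sequence has a target $\Gamma\le m$ for which the bids up to the first one of size at least Γ sum to more than $\alpha\Gamma$. So the factor 4 cannot be improved for several antennas.

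Two questions remain open. The first is whether randomization also reduces the expected number of deviations needed to reach $W(\Gamma)$, as the analogy with ski rental suggests. The second is the complexity of finding a best ordering for a given instance.
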